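# Asymptotic convexity of 0–1 chance constraints under higher order moment information

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the constraint $\sup_F\mathbb P_F[a'x\ge b]\le p$, where $F$ ranges over the distributions on $\mathbb R^n$ with prescribed mixed moments up to order $k$. For $k=2$ its continuous relaxation is convex. Let $k\ge4$ be even, and fix moments in the interior of the moment set. We show that, as $p\to0$, the worst-case quantile of $a'x$, $x\ne0$, grows like $p^{-1/k}$ but stays within $O(p^{1/k})$ of a convex function, the worst-case conditional value-at-risk. For every even $k\ge4$ and every $n\ge3$, we construct interior moments for which no convex function gives a better order and the relaxation is nonconvex for all sufficiently small $p$.

*Keywords:* Stochastic integer programming; Chance constraints; Moment problems; Nonnegative polynomials.

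## 1. Introduction

Let $a$ be a random vector in $\mathbb R^n$ of which only the mixed moments up to order $k$ are known. We record them as the linear functional $L(P)=\mathbb E[P(a)]$ on polynomials of degree at most $k$. A distribution $F$ on $\mathbb R^n$ is *valid* if it has these moments. Put
$$W(x,b)=\sup_{F\text{ valid}}\mathbb P_F[a'x\ge b].$$
Wagner [21] proposed the robust 0–1 program
$$\mathscr{MP}:\quad \min_{x\in\{0,1\}^n}\{c'x:\ W_j(x,b_j)\le p_j,\ j=1,\dots,m\},$$
in which each constraint has its own moments. We write $Z_{\mathscr{MP}}$ for its value, and we drop the index $j$ when treating one constraint.

The worst-case quantile and the worst-case conditional value-at-risk (CVaR) are
$$V_p(x)=\inf\{b:W(x,b)\le p\},\qquad C_p(x)=\sup_\mu\frac1p\int a'x\,d\mu .$$
Here $\mu$ ranges over the nonnegative measures of mass $p$ that satisfy $\mu\le F$ for some valid $F$. Both functions are positively homogeneous, and $V_p\le C_p$. As a supremum of linear functions, $C_p$ is convex.

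For $k=2$ the two functions coincide. The continuous relaxation of $\mathscr{MP}$ is then a second order cone program, on which the branch-and-bound algorithm of [21] rests. We ask how much of this convexity survives when more moments are known. Moments of order four can determine a discrete distribution, so one can only hope for convexity when $p$ is small. We measure its failure by
$$\operatorname{gap}(V)=\inf_{\varphi\text{ convex}}\ \sup_{x\in[0,1]^n}|V(x)-\varphi(x)|.$$

### 1.1. Literature review

The conic formula for $k=2$ appears in El Ghaoui et al. [8], Calafiore and El Ghaoui [6], and [21]. Nemirovski and Shapiro [16] study CVaR as a convex approximation of a chance constraint. Closest to our work is the theorem of Zymler et al. [22]: given the mean and covariance, this approximation is exact for concave and for quadratic losses.

Hanasusanto et al. [10] obtain convex formulations from a mean and an upper bound on a convex dispersion measure. Pesenti et al. [17] derive identities such as $V_p=C_p$ from the freedom to replace a tail by its conditional mean. Prescribed higher moments remove that freedom.

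For higher moments, Bertsimas and Popescu [1] give semidefinite bounds and hardness results. The explicit bounds and extremal distributions in [7,14,15] concern a single random variable. Section 3 of [21] also passes to a single variable, by keeping only the moments of $a'x$. This reduction loses nothing when $k=2$ [18].

For a known distribution, convexity at all small risk levels is called eventual convexity; see Henrion and Strugarek [11] and van Ackooij and Malick [20]. Blanchet et al. [2] study small risk asymptotics and find that, under a heavy-tailed distribution, the CVaR approximation loses a constant factor. We know of no corresponding results for prescribed mixed moments of order four or more.

### 1.2. Contributions

For arbitrary realizable moments of order $k\ge2$ and each fixed $x$, we show that the CVaR approximation is asymptotically exact. Either $C_p(x)$ and $V_p(x)$ have the same finite limit as $p\to0$, or their ratio tends to one (Theorem 2.4).

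For even $k\ge4$ and interior moments, we prove $C_p\le(1+O(p^{2/k}))V_p$, uniformly in $x$ and with an explicit constant (Theorem 2.7). Hence $\operatorname{gap}(V_p)=O(p^{1/k})$, although $V_p$ diverges. The bound extends to positively homogeneous losses, and so to joint constraints.

This order is optimal, and eventual convexity fails. For every even $k\ge4$ and $n\ge3$, we construct one set of interior moments with $\operatorname{gap}(V_p)=\Theta(p^{1/k})$ (Theorem 3.6).

The univariate reduction behaves in the opposite way. Its gap can be of order $p^{-1/k}$, even for the moments of independent coefficients (Theorem 4.1). It is therefore only a conservative approximation of $\mathscr{MP}$, although Lemma 3.9 of [21] states it as an equivalence. For interior moments and small $p$, we show that a convex semidefinite constraint is at least as tight, up to a factor $1+O(p^{2/k})$ (Theorem 4.2).

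Our constants depend on the moments, and through them on $n$. We do not settle the lower bound for $n=2$.

*Outline:* Section 2 proves the upper bounds, Section 3 constructs the nonconvex example, and Section 4 treats the univariate reduction.

## 2. Asymptotic convexity

### 2.1. Nonnegative polynomials and duality

We begin with two classical results.

**Lemma 2.1** (*Isii [12]; see also [1]*). *Let $\Omega\subseteq\mathbb R^n$ be closed, and let $\mathscr R$ be the space of restrictions to $\Omega$ of polynomials of degree at most $k$. Let $L$ be a linear functional on $\mathscr R$ with $L(1)=1$ that is positive on every nonzero nonnegative element. Then $L$ is represented by a distribution on $\Omega$. For every Borel set $S$, the supremum of $F(S)$ over the representing distributions equals*
$$\min\{L(P):P\in\mathscr R,\ P\ge 1_S\text{ on }\Omega\}.$$

By the separation theorem, the positivity hypothesis says exactly that the moment vector is interior. It also makes the sets $\{P\ge0: L(P)\le\text{const}\}$ compact.

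For $k=2d$, we identify a polynomial $P(a)$ of degree at most $k$ with the form $P(u_0,a)=u_0^kP(a/u_0)$ on $\mathbb R^{n+1}$. This preserves nonnegativity. We write $|\cdot|$ for the Euclidean norm and $\|P\|=\max_{|u|=1}|P(u)|$.

**Lemma 2.2** (*Kellogg [13]*). *A real form $Q$ of degree $d$ satisfies $|\nabla Q(u)|\le d\|Q\|\,|u|^{d-1}$.*

The following consequence is a homogeneous version of Glaeser's inequality [9].

**Lemma 2.3.** *A nonnegative form $P$ of degree $k=2d$ satisfies*
$$\big|\sqrt{P(u)}-\sqrt{P(v)}\big|\le d\sqrt{\|P\|}\,\max(|u|,|v|)^{d-1}|u-v|.$$
*In particular, $|\nabla P(u)|\le k\sqrt{\|P\|P(u)}\,|u|^{d-1}$.*

**Proof.** On a two-dimensional subspace containing $u$ and $v$, we can write $P=Q_1^2+Q_2^2$. Some combination $Q=Q_1\cos\theta+Q_2\sin\theta$ has $Q(u)=\sqrt{P(u)}$, and $|Q|\le\sqrt P$ on the subspace. Thus $\sqrt{P(u)}-\sqrt{P(v)}\le Q(u)-Q(v)$. Apply Lemma 2.2, and then exchange $u$ and $v$. □

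### 2.2. Arbitrary moment knowledge: $k\ge2$

**Theorem 2.4.** *Let $k\ge2$, suppose that a valid distribution exists, and fix $x$. As $p\to0$, either $V_p(x)$ and $C_p(x)$ converge to the same finite limit, or both tend to infinity and $C_p(x)/V_p(x)\to1$.*

**Proof.** Let $\Omega$ be the smallest real algebraic set that carries all valid distributions; compare the core variety of [3]. If $P\ge0$ on $\Omega$ and $L(P)=0$, then $P$ vanishes on $\Omega$ by minimality. So Lemma 2.1 applies on $\Omega$. In particular, $W(x,b)>0$ whenever $b<\sup_\Omega a'x$. If this supremum is finite, both functions converge to it.

Suppose that it is infinite. By the Tarski–Seidenberg theorem, $W(x,\cdot)$ is semialgebraic, and we may choose dual minimizers $P_b$ semialgebraically in $b$. A semialgebraic function of one variable is eventually zero or asymptotic to a multiple of a power [5]. Hence $W(x,b)\sim\gamma b^{-\alpha}$ with $\gamma>0$, and $\alpha\ge2$ by Chebyshev's inequality. It follows that $pV_p(x)^\alpha\to\gamma$.

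The curve $b^\alpha P_b$ is bounded and semialgebraic, so it converges to some $P_\infty\ge0$ with $L(P_\infty)=\gamma$. Fix $P_*$ in the relative interior of the cone of nonnegative elements of $\mathscr R$. Given $\varepsilon>0$, there is $b_\varepsilon>0$ such that $b^\alpha P_b\le P_\infty+\varepsilon P_*$ on $\Omega$ for all $b\ge b_\varepsilon$. Taking $b=a'x$ gives
$$(a'x)_+^\alpha\le b_\varepsilon^\alpha+P_\infty(a)+\varepsilon P_*(a),\qquad a\in\Omega .$$
Integrate against any $\mu$ in the definition of $C_p$. By Jensen's inequality,
$$pC_p(x)^\alpha\le pb_\varepsilon^\alpha+\gamma+\varepsilon L(P_*).$$
Let $p\to0$ and then $\varepsilon\to0$. □

### 2.3. Interior moment knowledge: $k\ge4$

To obtain a uniform bound and a rate, we make the following assumption.

**Assumption 2.5.** The moments are *interior*: $L(P)>0$ for every nonzero polynomial $P$ of degree at most $k$ that is nonnegative on $\mathbb R^n$.

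This holds, for example, when the moments come from a distribution with a density. Nonnegative polynomials have even degree, so under this assumption an odd order $k$ gives the same $W$ as the order $k-1$. From now on, $k=2d\ge4$. Define
$$\kappa=\max\{\|P\|:P\ge0,\ L(P)=1\},\qquad \Lambda=L\big((1+2|a|^2)^d\big),\qquad \delta(p)=\frac k4\,\kappa\,\Lambda^{1-2/k}p^{2/k}.$$
For a continuous, positively homogeneous $f:\mathbb R^n\to\mathbb R$, we define $W(f,b)$, $V_p(f)$ and $C_p(f)$ by putting $f(a)$ in place of $a'x$.

**Lemma 2.6.** *Under Assumption 2.5 there is a constant $K_L$ such that*
$$W(f,b)\le\big(1+K_L(\lambda-1)\big)W(f,\lambda b),\qquad 1\le\lambda\le2.$$
*Consequently, for $b>0$, we have $W(f,b)\le p$ if and only if $V_p(f)\le b$.*

**Proof.** If $P$ is dual feasible for $\lambda b$, then $a\mapsto P(\lambda a)$ is dual feasible for $b$. Its value under $L$ exceeds $L(P)$ by at most a constant times $(\lambda-1)\|P\|$, and $\|P\|\le\kappa L(P)$. For the second claim, let $\lambda\downarrow1$. □

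**Theorem 2.7.** *Let $k\ge4$ be even and let Assumption 2.5 hold. Let $f$ be continuous and positively homogeneous, with $\bar f=\max_{|a|=1}f(a)>0$. For $0<p<2^{-d}/\kappa$,*
$$V_p(f)\le C_p(f)\le(1+\delta(p))V_p(f),\qquad C_p(f)-V_p(f)\le\frac k4\,\kappa\,\Lambda^{1-1/k}\,\bar f\,p^{1/k}.$$
*In particular, $\operatorname{gap}(V_p)=O(p^{1/k})$.*

**Proof.** We may assume $\bar f=1$. Take a unit vector $a^*$ with $f(a^*)=1$. Any dual feasible $P$ for the threshold $1$ has $1\le P(1,a^*)\le2^d\kappa L(P)$. Thus $W(f,1)>p$ and $V_p(f)\ge1$.

Fix $b>V_p(f)$. By Lemma 2.1 there is $P\ge0$ with $L(P)\le p$ and $P\ge1$ on $\{f\ge b\}$. Put $Y=1+2|a|^2$ and $B=d^2\kappa p\,Y^{d-1}$. We claim that
$$1+k\big(f(a)/b-1\big)\le P(a)+B(a),\qquad a\in\mathbb R^n.\tag{1}$$

Let $r=f(a)/b$ and $z=r-1$. We may assume $1+kz>0$, so $0<r\le|a|$. Since $f(a/r)=b$, we have $P(r,a)\ge r^k$. Lemma 2.3, applied to $(r,a)$ and $(1,a)$, gives $r^d\le\sqrt{P(a)}+|z|\sqrt{B(a)}$. By the Cauchy–Schwarz inequality,
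$$(1+z)^k\le\big(P(a)+B(a)\big)(1+z^2).$$
On the other hand, $(1+z)^k\ge(1+kz)(1+z^2)$. For $z\ge0$ this follows from the binomial theorem, because $\binom k3\ge k$. For $-1/k<z<0$ it follows from $(1+z)^k\ge(1+dz)^2\ge1+kz+z^2$. This proves (1).

Let $\varrho=(\Lambda/p)^{1/d}$. Young's inequality gives $dY^{d-1}\le\varrho^{d-1}+(d-1)Y^d/\varrho$. Define
$$\tau=b-\frac bk+\frac bk\,d\kappa p\varrho^{d-1},\qquad R=\frac bk\Big(P+d(d-1)\kappa p\,\frac{Y^d}{\varrho}\Big).$$
Then $R$ has degree at most $k$. From (1) and $p\varrho^{d-1}=\Lambda/\varrho=\Lambda^{1-2/k}p^{2/k}$, we obtain
$$R\ge0,\qquad R+\tau-f\ge0,\qquad \tau+L(R)/p\le(1+\delta(p))b.\tag{2}$$
Integrating against $\mu$ shows that $C_p(f)\le(1+\delta(p))b$. Now let $b\downarrow V_p(f)$. The additive bound follows because Markov's inequality gives $V_p(f)\le(\Lambda/p)^{1/k}$. □

We next identify the growth of $V_p$.

**Lemma 2.8.** *Under Assumption 2.5, for $x\ne0$,*
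$$\lim_{p\to0}pV_p(x)^k=\min\{L(P):P\ge0,\ P(0,a)\ge(a'x)^k\ \text{for all }a\}>0.$$

**Proof.** It suffices to show that $b^kW(x,b)$ tends to the minimum as $b\to\infty$. If $P$ is feasible on the right and $\varepsilon>0$, then $b^{-k}(P+\varepsilon|a|^k)$ is dual feasible for all large $b$. This gives the upper bound.

Conversely, let $P_b$ be dual optimal. The forms $b^kP_b$ are bounded, and $b^kP_b(a'x/b,a)\ge(a'x)^k$ whenever $a'x>0$. Since $k$ is even, every limit point of $b^kP_b$ is feasible on the right. □

#### 2.3.1. Convex bounds for $\mathscr{MP}$

Let $Z_C(b_1,\dots,b_m)$ be the value of the 0–1 program with the convex constraints $C_{j,p_j}(x)\le b_j$. Lemma 2.6 and Theorem 2.7 give the following.

**Corollary 2.9.** *Let $k\ge4$ be even. Suppose that each constraint has interior moments, $b_j>0$ and $p_j<2^{-d}/\kappa_j$. With $\delta_j=\delta_j(p_j)$,*
$$Z_C\big((1+\delta_1)b_1,\dots,(1+\delta_m)b_m\big)\le Z_{\mathscr{MP}}\le Z_C(b_1,\dots,b_m).$$
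*The same inequalities hold for the continuous relaxations at every node of a branch-and-bound tree.*

Theorem 2.7 also covers a joint constraint with positive right-hand sides, provided that interior moments of the stacked vector $(a_1,\dots,a_m)$ are given. One takes $f=\max_j a_j'x/b_j$, for which $C_p(f)$ is convex in $x$.

## 3. Failure of exact convexity

We now construct moments for which a whole segment of dual polynomials is nearly optimal along a curve of vectors $x$. The two ends of the segment respond differently to a rotation of the half-space, and this destroys convexity.

Until Section 3.3, let $n=3$. Write $a=(s,y_1,y_2)$ and $z=y_1+iy_2$, and denote points of $\mathbb R^4$ by $(u_0,s,z)$. We only use vectors $x=(x_1,x_2,0)$, and gradients in $x$ refer to these two coordinates.

### 3.1. Quartics with five double points

Consider the quadratic forms
$$f_0=2|z|^2-(s-u_0)(s-2u_0),\qquad f_1=\bar z^2-u_0z,\qquad f_2=sz,\qquad q=s^2-100|z|^2 .$$
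The common zeros of $f_0,f_1,f_2$ in $\mathbb R^4$ are the multiples of the five points
$$\Gamma=\{(1,1,0),\ (1,2,0)\}\cup\{(1,0,\omega):\omega^3=1\}.$$
Let $\mathscr E$ be the space of real quartic forms on $\mathbb R^4$ whose gradient vanishes on $\Gamma$. Let $T_x$ map $G\in\mathscr E$ to the ternary quartic $a\mapsto G(a'x,a)$. Put $I=[1/200,3/200]$.

Part (b) of the next lemma is the perturbation step in Hilbert's construction of nonnegative forms; see [4,19].

**Lemma 3.1.**

*(a) For small $x$, the map $T_x$ is a bijection onto the ternary quartics, and $T_x^{-1}$ is smooth in $x$.*

*(b) For $\sigma\in I$, the form $G_\sigma=T_0^{-1}(s^4+\sigma q^2)$ is nonnegative and vanishes only on the multiples of $\Gamma$. Every $G\in\mathscr E$ close enough to $G_\sigma$, uniformly in $\sigma$, satisfies $G\ge G_\sigma/2$.*

*(c) The form $H=T_0^{-1}(q^2)$ takes a negative value.*

**Proof.** (a) If $T_0G=0$, then $G=u_0Q$ for a cubic $Q$ whose gradient vanishes on $\Gamma$. We have $(1,1,0)=\frac12(1,2,0)+\frac16\sum_\omega(1,0,\omega)$, and the four points on the right are linearly independent. So, in suitable coordinates $v$ and up to scaling, $\Gamma$ consists of the four unit vectors and $(1,1,1,1)$. The unit vectors force $Q=\sum_i\alpha_i\prod_{j\ne i}v_j$. The last point forces $\sum_{i\ne j}\alpha_i=0$ for every $j$, so $Q=0$.

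Thus $T_0$ is injective. Since $\dim\mathscr E\ge35-20=15$, it is bijective. The claim for small $x$ follows.

(b) Setting $u_0=0$ verifies that
$$G_\sigma=(1+\sigma)f_0^2+(9996\sigma-4)|f_1|^2+(4-196\sigma)|f_2|^2 .$$
All three coefficients are positive on $I$. Work in the chart $u_0=1$. At the first two points of $\Gamma$ we have $df_0=\pm ds$ and $df_2=s\,dz$. At the other three we have $df_2=\omega\,ds$ and $df_1=2\bar\omega\,d\bar z-dz$. So $G_\sigma$ has a positive definite Hessian at all five points. By compactness of the sphere, there is a constant $K$ with $|G|\le K\|G\|G_\sigma$ for all $G\in\mathscr E$ and $\sigma\in I$. Apply this to $G-G_\sigma$.

(c) We have $H=f_0^2+9996|f_1|^2-196|f_2|^2$, so $H(1,1,1)=-192$. □

Let $\nu$ be the probability measure on the circle $a_0(\theta)=(1,e^{i\theta}/10)$ with the positive density
$$w_0(\theta)=1-\tfrac{10}{17}\cos3\theta+\tfrac14\cos\theta$$
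with respect to $d\theta/2\pi$. This circle is the set $\{s=1,\ q=0\}$. For a ternary quartic $h$, define
$$\nu_x(h)=\int(T_x^{-1}h)(0,a)\,d\nu(a).$$
Note that $\nu_0(h)=\int h\,d\nu$.

**Lemma 3.2.** *For small $t$ there are vectors $x(t)=(t,O(t^2),0)$, quadratic forms $q_t$, parametrizations $a_t(\theta)$ of the ellipses $\{s=1,\ q_t=0\}$, and positive densities $w_t(\theta)$ with the following properties. They are smooth in $t$, they equal $0,q,a_0,w_0$ at $t=0$, and*
$$\nu_{x(t)}(h)=\int h(a_t(\theta))\,w_t(\theta)\frac{d\theta}{2\pi}\quad\text{for every ternary quartic }h.\tag{3}$$
*Moreover, the gradient of $x\mapsto\nu_x(q_t^2)$ at $x(t)$ is $(0,\gamma)+O(t)$, where $\gamma>0$.*

**Proof.** Expanding the identity $(T_x^{-1}q^2)(a'x,a)=q(a)^2$ gives
$$\nu_x(q^2)=-\int(a'x)\,\partial_{u_0}H(0,a)\,d\nu+O(|x|^2).$$
From the formula for $H$,
$$\partial_{u_0}H(0,a_0(\theta))=-\tfrac{2499}{125}\big(\tfrac5{17}+\cos3\theta\big).$$
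The $\nu$-integrals of $\frac5{17}+\cos3\theta$ and of $\cos\theta\,(\frac5{17}+\cos3\theta)$ are $0$ and $\frac5{136}$. Hence $\nu_x(q^2)=\gamma x_2+O(|x|^2)$ with $\gamma>0$.

Consider the bilinear form $(r_1,r_2)\mapsto\nu_x(r_1r_2)$ on ternary quadratics. At $x=0$ it is positive semidefinite with kernel $\mathbb Rq$. Its smallest eigenvalue is therefore simple and smooth near $0$, and its gradient at $0$ is a positive multiple of $(0,\gamma)$. The implicit function theorem gives a curve $x(t)=(t,O(t^2),0)$ on which this eigenvalue vanishes. Let $q_t$ be a smooth eigenvector with $q_0=q$. Then $\nu_{x(t)}$ annihilates all multiples of $q_t$.

Parametrize the ellipse as an affine image of the circle, smoothly in $t$. Restriction to the ellipse maps the ternary quartics onto the trigonometric polynomials of degree at most four, and its kernel consists of the multiples of $q_t$. So (3) holds for a unique trigonometric polynomial $w_t$ of degree at most four. It is smooth in $t$ and equals $w_0$ at $t=0$, so it is positive for small $t$. The gradient formula follows by smoothness. □

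### 3.2. Bounds on the violation probability

Let $g(u_0,s)=\prod_{j=1}^{d-2}(s+ju_0)$, with $g=1$ if $k=4$. Choose a finite set $\Gamma'\subset\{u_0=1,\ g=0\}$ such that every form of degree $k$ whose gradient vanishes on $\Gamma'$ is divisible by $g^2$. Such a set exists because these forms make up a finite-dimensional space.

Since $g\ne0$ on $\Gamma$, the forms of degree $k$ whose gradient vanishes on $\Gamma\cup\Gamma'$ are exactly those in $g^2\mathscr E$. For $N\ge1$, define
$$\rho(P)=\sum_{u\in\Gamma\cup\Gamma'}P(u),\qquad L_N(P)=N\rho(P)+\int P(0,a)\,d\nu(a).$$
Below, constants denoted by $K$ or implied by $O(\cdot)$ do not depend on $N$. Those implied by $O_N(\cdot)$ may.

**Lemma 3.3.** *The functional $L=L_N/L_N(1)$ satisfies Assumption 2.5. Moreover, $\|P\|\le KL_N(P)$ for all $P\ge0$.*

**Proof.** Suppose that $P\ge0$ and $L_N(P)=0$. Then $P=g^2G$ with $G\in\mathscr E$ and $G\ge0$. The nonnegative quartic $T_0G$ vanishes on the conic $q=0$, so it equals $\lambda q^2$ with $\lambda\ge0$. Thus $G=\lambda H$, and Lemma 3.1(c) forces $\lambda=0$. The second claim follows from compactness and $L_N(P)\ge L_1(P)$. □

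By Lemma 2.1, $L$ is the moment functional of a distribution on $\mathbb R^3$, and
$$\mathcal W(x):=L_N(1)\,W(x,1)=\min\{L_N(P):P\ge0,\ P(a)\ge1\text{ whenever }a'x\ge1\}.\tag{4}$$

For small $t>0$, we consider $x$ in the disc $|x-x(t)|\le t^2$. Put $\varepsilon=x_2/x_1=O(t)$ and $\ell(a)=a'x/x_1=s+\varepsilon y_1$. Let $h_0+h_1\zeta+h_2\zeta^2$ be the second order Taylor polynomial at $\zeta=0$ of
$$(1+\zeta)^k\big/g\big(x_1(1+\zeta),1\big)^2 .$$
The $h_i$ are smooth functions of $x_1$, and $h_0(0)=1$. Define
$$\phi_x=h_0s^4+h_1\varepsilon s^3y_1+h_2\varepsilon^2s^2y_1^2,\qquad U_\sigma(x)=x_1^k\,\nu_x(\phi_x+\sigma q_t^2).$$
The difference $g(a'x,s)^2\phi_x-\ell^k$ is a form in $(s,\varepsilon y_1)$ with bounded coefficients, and it is divisible by $(\varepsilon y_1)^3$. Therefore
$$g(a'x,s)^2\phi_x(a)=\ell(a)^k+O(t^3)|a|^k.\tag{5}$$
By (3), the number $U=U_\sigma(x(t))$ does not depend on $\sigma$, and $U=t^k(1+O(t))$.

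**Lemma 3.4.** *For $\sigma\in I$ and $|x-x(t)|\le t^2$, we have $\mathcal W(x)\le U_\sigma(x)+O_N(t^{k+3})$.*

**Proof.** Let $G=T_x^{-1}(\phi_x+\sigma q_t^2)$. As $t\to0$ it converges to $G_\sigma$, so $G\ge G_\sigma/2$ for small $t$. Put $P=g^2G+Kt^3|a|^k$. By (5), we can take $K\ge1$ so large that $P(a'x,a)\ge\ell^k$. Since $g(0,s)=1$ on the support of $\nu$,
$$L_N(x_1^kP)=U_\sigma(x)+O_N(t^{k+3}).$$

It remains to show that $x_1^kP$ is feasible in (4). It is nonnegative. By homogeneity, it is enough to prove
$$P(\lambda a'x,a)\ge\lambda^k\ell^k\qquad\text{for }|a|=1,\ \ell>0,\ 0<\lambda\le1 .$$
The coefficients of $P$ are bounded, so $P(\lambda a'x,a)\ge\ell^k-K_1(1-\lambda)t\ell$ for some constant $K_1$. There are three cases.

1. If $\ell^{k-1}\ge K_1t$, this lower bound is at least $\lambda\ell^k$.
2. If $\ell\le2|\varepsilon|$, then $\ell^k=O(t^4)$, while $P\ge t^3$.
3. Otherwise $2|\varepsilon|<\ell<(K_1t)^{1/(k-1)}$. Then $s\ge\ell/2$ and $u_0=\lambda a'x\ge0$, so $g^2\ge(\ell/2)^{k-4}$. Since $u_0=O(t)$, Lemma 3.1(b) bounds $G$ below by a positive constant. As $\ell\to0$ uniformly in this case, $g^2G\ge\ell^k$ for small $t$. □

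**Lemma 3.5.** *We have $\mathcal W(x(t))\ge U-Kt^{k+2}/N-O(t^{k+3})$.*

**Proof.** Let $x=x(t)$. For forms $P$ of degree $k$, put
$$M(P)=\int\frac{P(a_t'x,a_t)}{g(a_t'x,1)^2}\,w_t\,\frac{d\theta}{2\pi},\qquad \Delta(P)=M(P)-\int P(0,a)\,d\nu .$$
Smoothness in $t$ gives $|\Delta(P)|\le Kt\|P\|$.

If $P=g^2G$ with $G\in\mathscr E$, then (3) gives $M(P)=\nu_x(T_xG)=\int G(0,a)\,d\nu$, so $\Delta(P)=0$. Thus $\Delta$ factors through the fixed linear map $P\mapsto(\nabla P(u))_{u\in\Gamma\cup\Gamma'}$. For $P\ge0$, Lemma 2.3 now yields
$$\Delta(P)\le Kt\sqrt{\|P\|\rho(P)}\le N\rho(P)+\frac{K^2t^2}{4N}\|P\| .$$
By Lemma 3.3, it follows that $M(P)\le(1+Kt^2/N)L_N(P)$, with a new constant $K$.

If $P$ is feasible in (4), then $P(a_t'x,a_t)\ge(a_t'x)^k=t^k\ell(a_t)^k$, because $a_t'x>0$. By (3) and (5), $M(P)\ge U-O(t^{k+3})$. Combining the two bounds on $M(P)$ proves the lemma. □

### 3.3. Sharpness of the rate

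**Theorem 3.6.** *For every even $k\ge4$ and every $n\ge3$, there are interior moments of order $k$ on $\mathbb R^n$ such that*
$$\operatorname{gap}(V_p)=\Theta(p^{1/k})\qquad\text{as }p\to0 .$$
*For these moments and any $b>0$, the set $\{x\in[0,1]^n:W(x,b)\le p\}$ is nonconvex for all sufficiently small $p$.*

**Proof.** First let $n=3$. The function $U_\sigma$ has the form $\sum_{i=0}^2x_1^{k-i}x_2^i\,\psi_i(x,t,\sigma)$, where the $\psi_i$ are smooth and $\psi_0(0,0,\sigma)=1$. Its second derivatives in $x$ are therefore $O(t^{k-2})$ on the disc. At $x(t)$,
$$\partial_1U_\sigma=kt^{k-1}+O(t^k),\qquad \partial_2U_\sigma=O(t^{k-1}).$$
Hence there is a vector $v=(O(1),1,0)$ along which $U_{1/100}$ has zero derivative at $x(t)$. By Lemma 3.2 and the equality $\nu_{x(t)}(q_t^2)=0$,
$$\partial_vU_\sigma(x(t))=\big(\sigma-\tfrac1{100}\big)\,t^k\,(\gamma+O(t)).$$

Let $x^\pm=x(t)\pm\eta t^2v$, where $\eta>0$ is small enough that both points lie in the disc. Apply Lemma 3.4 with $\sigma=1/200$ at $x^+$ and with $\sigma=3/200$ at $x^-$. For small $t$,
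$$\mathcal W(x^\pm)\le U-\Big(\frac{\gamma\eta}{400}-K\eta^2\Big)t^{k+2}+O_N(t^{k+3}).$$
Fix $\eta$ so that the bracket equals some $4\beta>0$. This choice does not depend on $N$. Next fix $N$ so that $K/N\le\beta/2$ in Lemma 3.5. Then, for all small $t$,
$$\mathcal W(x^\pm)\le U-3\beta t^{k+2},\qquad \mathcal W(x(t))\ge U-\beta t^{k+2}.$$

Set $p=(U-3\beta t^{k+2})/L_N(1)$. This is a continuous function of $t$ of exact order $t^k$, so it takes every sufficiently small positive value. We have
$$W(x^\pm,1)\le p,\qquad W\Big(\frac{x^++x^-}2,1\Big)\ge(1+\beta t^2)\,p.\tag{6}$$
Lemma 2.6 then gives a constant $\beta'>0$ with
$$V_p\Big(\frac{x^++x^-}2\Big)-\frac{V_p(x^+)+V_p(x^-)}2\ge\beta't^2.\tag{7}$$

For $n>3$, take the moments obtained by appending independent standard normal coordinates. They are interior, since a nonnegative polynomial of mean zero must vanish identically for almost every value of the new coordinates. Every valid distribution on $\mathbb R^3$ extends by independence, so (6) and (7) are unchanged.

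Finally, replace $a$ by $Aa$, where $A$ is invertible and $A'\mathbf 1=e_1$. The three points then take the form $t\mathbf 1+O(t^2)$. Multiplying them by $b$ in (6) proves nonconvexity. Dividing them by $2t$ in (7) gives $\operatorname{gap}(V_p)\ge\beta't/4$, which has order $p^{1/k}$. Theorem 2.7 supplies the matching upper bound. □

## 4. The univariate reduction

Let $\widetilde V_p(x)$ be the worst-case quantile over all distributions on $\mathbb R$ whose moments are $L((a'x)^r)$, $0\le r\le k$. Clearly $\widetilde V_p\ge V_p$. This is the model behind the semidefinite hierarchy of [21].

**Theorem 4.1.** *For every even $k\ge4$ and every $n\ge2$, there is a vector with independent, identically distributed coordinates whose moments up to order $k$ are interior and satisfy $\operatorname{gap}(\widetilde V_p)=\Theta(p^{-1/k})$ as $p\to0$.*

**Proof.** Let each coordinate be uniform on $\{1,\dots,d\}$ with probability $1-\varepsilon$, and standard normal with probability $\varepsilon\in(0,1/2]$. The joint distribution has a component with a density, so its moments are interior. By Lemma 2.8 in dimension one, $p\widetilde V_p(x)^k$ converges to
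$$h(x)=\min\{L(R(a'x)):R\ge0\text{ is a monic univariate polynomial of degree }k\}.$$

The choice $R(s)=\prod_{j=1}^d(s-j)^2$ gives $h(e_1)=h(e_2)=O(\varepsilon)$. The sum of two of the uniform variables takes $2d-1>d$ values. Its moments are therefore interior, and the corresponding minimum $h_*$ is positive. So $h(e_1+e_2)\ge h_*/4$ for every $\varepsilon\le1/2$.

For a small fixed $\varepsilon$, the difference $\widetilde V_p(e_1+e_2)-\widetilde V_p(e_1)-\widetilde V_p(e_2)$ is thus asymptotic to a positive multiple of $p^{-1/k}$. By homogeneity, this gives the lower bound. Markov's inequality gives the upper bound. □

Evaluating $C_p$ involves optimization over nonnegative multivariate polynomials, and we claim no efficient algorithm for it. The usual remedy is to restrict to sums of squares [1]. Let $\Sigma$ be the cone of sums of squares of degree at most $k$, and put
$$S_p(x)=\inf\{\tau+L(R)/p:\ R\in\Sigma,\ R+\tau-a'x\in\Sigma\}.$$
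This function is convex. It is the value of a semidefinite program with two matrix variables of order $\binom{n+d}{d}$.

**Theorem 4.2.** *Let $k\ge4$ be even, let Assumption 2.5 hold, and let $0<p<2^{-d}/\kappa$. For all $x$,*
$$V_p(x)\le S_p(x)\le(1+\delta(p))\,\widetilde V_p(x).$$

**Proof.** Integrating $a'x\le\tau+R$ against $\mu$ gives $C_p\le S_p$, and hence the first inequality.

For the second, we may assume $|x|=1$. The univariate functional $Q\mapsto L(Q(a'x))$ is interior, and its constants are at most $\kappa$ and $\Lambda$. For any $b>\widetilde V_p(x)$, the proof of Theorem 2.7 in dimension one produces a pair $(\tau,R)$ satisfying (2). Nonnegative univariate polynomials are sums of squares. So $(\tau,R(a'x))$ is feasible for $S_p(x)$, with value at most $(1+\delta(p))b$. □

Under these hypotheses, the constraints $S_{j,p_j}(x)\le b_j$ define a mixed-integer semidefinite program, of polynomial size for fixed $k$, whose solutions are feasible for $\mathscr{MP}$ when all $b_j>0$. Its continuous relaxation is convex, and it loses at most the factors $1+\delta_j$ in the right-hand sides against the univariate reduction.
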